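# Opinion dynamics over issue sequences with bounded confidence: Persistent influence brings stubborn agents to consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear averaging over a changing directed network can fail to reach consensus even when the edges of infinite total weight form a strongly connected graph. This paper asks whether such failures survive in the model of Tian and Wang, where Friedkin-Johnsen (F-J) discussions of successive issues alternate with a symmetric bounded-confidence step of bound $d$ and gain $h$. They do not, however small $d$ and $h$ are, provided that every agent's stubbornness stays above some $\sigma>0$. Networks and susceptibilities may otherwise change arbitrarily. Firstly, we measure time in rounds, which are blocks of issues in which any two disjoint groups together receive a unit of outside influence. For $n\ge3$ agents with initial diameter $R\ge 6d$ and $\sigma\le1/2$, the worst-case number of rounds before the diameter falls below $d$ has order $R/(\sigma hd)$ for scalar opinions. In each fixed higher dimension it has order $\min\{n,R/d\}\,R/(\sigma hd)$. Secondly, we prove that a graph of persistent influence guarantees consensus if and only if it has a spanning tree. It guarantees convergence if and only if at most one of its independent strongly connected components has an outgoing edge. Finally, examples show that the confidence step can reduce the consensus time of a fixed network from exponential to linear in $n$, and that the assumption on stubbornness cannot be dropped.

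## 1. Introduction

Two standard explanations of lasting disagreement are attachment to one's initial opinion (Friedkin and Johnsen, 1999) and disregard of distant opinions (Hegselmann and Krause, 2002). Tian and Wang (2018) combine them over a sequence of issues. Each issue is discussed according to the F-J model. Between issues, every agent moves toward the opinions within a confidence bound of its own, by a symmetric rule of the type studied by Yang et al. (2014). For a fixed network, Tian and Wang prove consensus under conditions that include a dense initial confidence graph: neighbors must share more than half of the group as common neighbors.

Later work on issue sequences omits the confidence step and lets the participants and their stubbornness change. This concatenated F-J model has been applied to climate negotiations (Bernardo et al., 2021). Sufficient conditions for its consensus are given by Wang et al. (2023), and voting feedback is added by Wang et al. (2026). Bounded-confidence models have developed separately (Bernardo et al., 2024). With heterogeneous bounds, which make influence one-sided, they are now known not to converge in general (Etesami and Touri, 2026; Hegarty et al., 2026).

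Changing networks bring a well-known obstacle. With positive self-weights and weights bounded below, linear averaging reaches consensus if the union of the graphs over each window of a fixed length has a spanning tree. Without a bound on the window length, three agents already give a counterexample (Moreau, 2005; Blondel et al., 2005). The bound can be exchanged for a balance condition. One can require comparable flows in the two directions across each cut (Hendrickx and Tsitsiklis, 2013; Touri and Nedić, 2014), comparable weights on persistent edges (Shi and Johansson, 2013), or time-averaged forms of these (Martin and Hendrickx, 2016; Xia et al., 2019). Each of these conditions restricts the timing or the relative strength of influence.

We ask whether any such restriction is needed in the model of Tian and Wang. One might expect so, because the confidence step acts only between agents who almost agree, and its graph can be empty for arbitrarily long. We show that none is needed when stubbornness is bounded away from zero. A stubborn agent cannot join an extreme cluster without first disagreeing with it noticeably at close range, and the confidence step then pulls the whole cluster inward. Hence an extreme cluster that stays in place changes membership only a bounded number of times and absorbs only a bounded amount of influence. This leads to upper and lower bounds on the consensus time that match in each fixed dimension (Theorems 1 and 2). It also gives exact graph conditions for guaranteed consensus and convergence (Theorem 3). No assumption is made on the initial confidence graph.

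Section 2 presents the model. Section 3 analyzes extreme opinions, Section 4 the consensus time, and Section 5 the graph conditions. Section 6 contains examples and Section 7 concludes.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of $\mathbb R^D$, and $\operatorname{conv}$ denotes the convex hull. The cardinality of a set $A$ is $|A|$. The agents form the set $V=\{1,\dots,n\}$, with $n\ge3$ throughout.

## 2. Preliminaries

### 2.1. Notions from graph theory

An edge $(j,i)$ of a digraph on $V$ means that $j$ influences $i$. Loops are ignored. A digraph has a *spanning tree* if some vertex, called a root, has a path to every other vertex. An *independent strongly connected component* (ISCC) is a strongly connected component that no edge enters. Every vertex is reachable from an ISCC, so a spanning tree exists exactly when the ISCC is unique. A *weak component* is a connected component of the underlying undirected graph.

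### 2.2. The F-J model with bounded confidence

Agent $i$ begins issue $s=0,1,\dots$ with opinion $x_i(s)\in\mathbb R^D$. The issue has a stochastic influence matrix $W(s)=[w_{ij}(s)]$ and susceptibilities $\Xi(s)=\operatorname{diag}(\xi_i(s))$. Put $a_{ij}(s)=\xi_i(s)w_{ij}(s)$. The discussion ends at the F-J equilibrium $y(s)$, given by

$$y_i(s)=(1-\xi_i(s))\,x_i(s)+\sum_{j}a_{ij}(s)\,y_j(s).\tag{1}$$

Agents $i$ and $j$ are *neighbors* at issue $s$ if $\|y_i(s)-y_j(s)\|<d$. With $\mathcal N_i(s)$ the set of neighbors of $i$, the next issue begins from

$$x_i(s+1)=y_i(s)+h\sum_{j\in\mathcal N_i(s)}\big(y_j(s)-y_i(s)\big),\tag{2}$$

where $d>0$ and $0<h<1/(n-1)$. We write (2) as $x(s+1)=H(s)y(s)$. The matrix $H(s)=[h_{ij}(s)]$ is symmetric and stochastic, with off-diagonal entries in $\{0,h\}$. For $D=1$ and constant $W,\Xi$, this is the model in Section 5 of Tian and Wang (2018).

**Assumption 1.** For a fixed $\sigma\in(0,1)$, we have $0\le\xi_i(s)\le1-\sigma$ for all $i$ and $s$.

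Assumption 1 is in force except in Example 2, and sequences $(W(s),\Xi(s))$ satisfying it are called *admissible*. Agents may be fully stubborn, and positive weights may be arbitrarily small.

Let $K(s)=\operatorname{conv}\{x_i(s):i\in V\}$, and let $\delta(s)$ be its diameter. The system *converges* if every $x_i(s)$ has a limit, and it reaches *consensus* if these limits coincide. The influence entering a set $A$ at issue $s$ is

$$f_s(A)=\sum_{i\in A}\sum_{j\notin A}a_{ij}(s).$$

**Definition 1.** The *persistent graph* $\mathcal G_\infty$ has an edge $(j,i)$, $j\ne i$, whenever $\sum_s a_{ij}(s)=\infty$. A *round* is a finite block $I$ of consecutive issues such that

$$\sum_{s\in I}\big(f_s(A)+f_s(A')\big)\ge1$$

for all disjoint nonempty sets $A,A'\subset V$.

**Lemma 1.**

(i) $K(s+1)\subseteq\operatorname{conv}\{y_i(s):i\in V\}\subseteq K(s)$.

(ii) If $\delta(s)<d$, then $\delta(s+1)\le|1-nh|\,\delta(s)$, and consensus is reached.

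(iii) A block in which each edge of some spanning tree has total weight at least $1$ is a round. The issues can be split into infinitely many rounds if and only if $\mathcal G_\infty$ has a spanning tree.

**Proof.** (i) We have $y=\Psi x$ with $\Psi=\sum_{t\ge0}(\Xi W)^t(I-\Xi)$. Both $\Psi$ and $H$ are stochastic.

(ii) All agents are neighbors, so $x_i(s+1)-x_j(s+1)=(1-nh)(y_i(s)-y_j(s))$. Since $|1-nh|<1$, the nested sets $K(s)$ shrink to a point.

(iii) One of two disjoint nonempty sets misses the root, so a tree edge enters it. This gives the first claim and the "if" part of the second. If $\mathcal G_\infty$ has no spanning tree, it has two ISCCs, and the total influence entering them is finite. ∎

## 3. Evolution of extreme opinions over issue sequences

The key estimate concerns one scalar coordinate of the opinions. It is stated for a subset of the agents, and with an inequality in place of (1), so that it can also be used in Section 5.

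**Lemma 2.** Let $U\subseteq V$ and $s_0<s_1$, and let $u(s),v(s)\in\mathbb R^U$. Put

$$m(s)=\min_{i\in U}u_i(s),\qquad A(s)=\{i\in U:v_i(s)<1\}.$$

Suppose that $m(s_0)\ge0$, that $m(s_1)<1/2$, and that the following hold for $s_0\le s<s_1$ and $i\in U$:

(a) $\mathcal N_i(s)\subseteq U$ and $u_i(s+1)=\sum_{j\in U}h_{ij}(s)v_j(s)$;

(b) $v_i(s)-m(s)\ge\sigma\big(u_i(s)-m(s)\big)+\sum_{j\in U}a_{ij}(s)\big(v_j(s)-m(s)\big)$;

(c) $A(s)\ne U$, and the agents of $A(s)$ are pairwise neighbors.

For $s_0\le s<s_1-1$, define $c(s)=\sum_{i\in A(s+1)}\sum_{j\in U\setminus A(s)}h_{ij}(s)$. Then:

(i) $\sum_{s=s_0}^{s_1-1}\sum_{i\in A(s)}\sum_{j\in U\setminus A(s)}a_{ij}(s)<1/h$;

(ii) $\sum_s c(s)<2/(\sigma h)$;

(iii) $A(s+1)\ne A(s)$ for fewer than $17/(\sigma h)$ values of $s\in[s_0,s_1-1)$.

**Proof.** Apply (b) to an agent minimizing $v_i(s)$. Since $\sum_j a_{ij}(s)<1$, this gives $\min_i v_i(s)\ge m(s)$. Together with (a),

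$$m(s)\le\min_{i\in U}v_i(s)\le m(s+1).\tag{3}$$

Thus $0\le m(s)<1/2$ throughout. The increments $\Delta(s)=m(s+1)-m(s)$ are nonnegative and have sum less than $1/2$.

Let $g(s)=\sum_{j\in A(s)}(v_j(s)-m(s))$. We claim that

$$h\,g(s)\le\Delta(s).\tag{4}$$

Fix $s$. For $j\ne i$, put $v_{ij}=v_j(s)$ if $i$ and $j$ are neighbors, and $v_{ij}=v_i(s)$ otherwise. Then

$$u_i(s+1)-m(s)=\big(1-(|U|-1)h\big)\big(v_i(s)-m(s)\big)+h\sum_{j\in U\setminus\{i\}}\big(v_{ij}-m(s)\big),$$

and every term is nonnegative. If $j\in A(s)\setminus\{i\}$, then $v_{ij}\ge v_j(s)$, because by (c) any non-neighbor $i$ of $j$ has $v_i(s)\ge1$. If $i$ itself belongs to $A(s)$, choose $l\in U\setminus A(s)$. Then $v_{il}\ge v_i(s)$, which supplies the term of $g(s)$ with $j=i$. Hence the right side is at least $hg(s)$ for every $i$, proving (4).

(i) For $j\notin A(s)$ we have $v_j(s)-m(s)>1/2$. Summing (b) over $A(s)$ shows that the contribution of issue $s$ is at most $2g(s)\le2\Delta(s)/h$. Now sum over $s$.

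(ii) By (a), (b), (4) and $|A(s+1)|\le n-1<1/h$,

$$\frac{c(s)}2\le\sum_{i\in A(s+1)}\big(u_i(s+1)-m(s)\big)\le\frac{g(s+1)}{\sigma}+(n-1)\Delta(s)\le\frac{\Delta(s+1)+\Delta(s)}{\sigma h}.$$

Again sum over $s$.

(iii) Let $J=A(s+1)\setminus A(s)$ and $Q=A(s)\setminus A(s+1)$. First consider a change with $|J|\ge|Q|$. Then $J\neq\varnothing$ and $h|Q|\le hn/2\le3/4$. So each row $i\in J$ of $H(s)$ has weight at least $1/4$ on

$$U\setminus Q=\big(U\setminus A(s)\big)\cup\big(A(s)\cap A(s+1)\big).$$

If $j$ lies in the first set, $h_{ij}(s)$ is a term of $c(s)$. If $j$ lies in the second, the equal entry $h_{ji}(s)$ is a term of $c(s)$. These terms are all distinct, so $|J|\le4c(s)$.

By (ii), there are fewer than $8/(\sigma h)$ such changes, and together they raise $|A(s)|$ by less than $8/(\sigma h)$. Every other change lowers $|A(s)|$, so there are fewer than $n-1+8/(\sigma h)$ of those. Since $n-1<1/(\sigma h)$, the claim follows. ∎

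**Definition 2.** A *cap function* at issue $s_0$ is an affine function $\phi$, nonnegative on $K(s_0)$, such that any two points of its *cap* $\{z\in K(s_0):\phi(z)<1\}$ are less than $d$ apart.

**Lemma 3.** Let $N=\lceil36/(\sigma h)\rceil$, and let the issues $s_0,\dots,s_1-1$ consist of $N$ rounds. If $\phi,\phi'$ are cap functions at $s_0$ with disjoint caps, then $\phi\ge1/2$ on $K(s_1)$ or $\phi'\ge1/2$ on $K(s_1)$.

**Proof.** Suppose not. By Lemma 1(i), each cap contains some $y_i(s)$ for every $s_0\le s<s_1$. Take $U=V$, $u_i(s)=\phi(x_i(s))$ and $v_i(s)=\phi(y_i(s))$. Conditions (a) and (b) of Lemma 2 follow from (2) and (1). Condition (c) follows from Definition 2 and the fact that the other cap is occupied. The same holds for $\phi'$.

We obtain disjoint nonempty sets $A(s)$ and $A'(s)$. By Lemma 2(iii), fewer than $34/(\sigma h)$ rounds contain a change of either set. In each remaining round both sets are constant, so together they receive influence at least $1$. By Lemma 2(i), there are fewer than $2/h$ such rounds. Hence $N<36/(\sigma h)$, a contradiction. ∎

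## 4. Consensus time over issue sequences

Once $\delta(s)<d$, the diameter decays geometrically whatever the networks are. The quantity of interest is therefore the time needed to get there.

**Definition 3.** Fix $n,D,\sigma,h,d$ and $R\ge d$. Let $T$ be the supremum of the integers $t$ with the following property: for some admissible sequence and some initial opinions with $\delta(0)\le R$, a block $0,\dots,s-1$ consists of $t$ rounds and $\delta(s)\ge d$.

**Theorem 1.** Under Assumption 1,

$$T\le\frac{148\,R}{\sigma hd}\quad\text{if }D=1,\qquad T\le\frac{1184\,R}{\sigma hd}\,\min\Big\{D^2n,\ \frac{8R}{d}\Big\}\quad\text{for every }D.$$

**Proof.** Suppose the diameter is still at least $d$ after $t$ rounds. Group the rounds into *phases* of $N$ rounds, and let $j=\lfloor t/N\rfloor$ be the number of complete phases. Then $t<37(j+1)/(\sigma h)$. We bound $j+1$ in three ways. In each, $s_0$ and $s_1$ are the beginning and end of a complete phase.

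*Scalar opinions.* Write $K(s_0)=[p,q]$, where $q-p\ge d$. The functions $2(z-p)/d$ and $2(q-z)/d$ are cap functions with disjoint caps. By Lemma 3, the phase shortens the interval by at least $d/4$. Thus $R-jd/4\ge d$, which gives $j+1\le4R/d$.

*A bound independent of the dimension.* Let the smallest ball containing $K(s_0)$ have center $0$ and radius $r\ge d/2$. Put $\varepsilon=d^2/(32r)$. For a unit vector $e$, let $\phi_e(z)=(r-\langle e,z\rangle)/\varepsilon$. If $z\in K(s_0)$ and $\phi_e(z)<1$, then

$$\|z-re\|^2<2r\varepsilon=d^2/16.$$

So $\phi_e$ is a cap function. The caps of $\phi_e$ and $\phi_{e'}$ are disjoint when $\langle e,e'\rangle\le1/2$, since then $\|re-re'\|\ge r\ge d/2$.

Call an opinion $z=x_i(s_1)$ *outer* if $\|z\|>r-\varepsilon/2$. By Lemma 3, the directions of any two outer opinions have inner product greater than $1/2$. Let $e$ be the direction of one outer opinion, or any unit vector if there is none. Put $\tau=\varepsilon/4\le r/32$. An outer opinion satisfies

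$$\|z-\tau e\|^2\le\|z\|^2-\tau\|z\|+\tau^2\le r^2-\tau r+\tau^2,$$

and any other opinion satisfies $\|z-\tau e\|\le r-\tau$. In both cases

$$\|z-\tau e\|^2\le r^2-\tau r/2=r^2-d^2/256.$$

Each phase therefore lowers the squared radius by at least $d^2/256$. Hence $R^2-jd^2/256\ge d^2/4$, and $j+1\le256R^2/d^2$.

*A bound linear in $R/d$.* Let $M(e)=\max_i\langle e,x_i(s_0)\rangle$, and call $M(e)+M(-e)$ the width of $K(s_0)$ along $e$. Choose $e$ uniformly from $[-1,1]^D$. Let $b_1,\dots,b_D$ be the coordinate vectors and let $\tau=1/(4Dn)$. Call $e$ *good* if $M$ is affine on each of the $2D$ segments $\pm e+[-\tau,\tau]b_l$. On any line, $M$ has at most $n-1$ breakpoints. So $e$ fails to be good with probability at most $2D(n-1)\tau<1/2$.

Let $e$ be good, and let $p$ maximize and $q$ minimize $\langle e,\cdot\rangle$ on $K(s_0)$. Then $p$ also maximizes each $\langle e\pm\tau b_l,\cdot\rangle$, and $q$ minimizes each of them. With $\kappa=\tau/\sqrt D$, it follows that

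$$\langle e,p-z\rangle\ge\kappa\|p-z\|,\qquad\langle e,z-q\rangle\ge\kappa\|z-q\|\qquad(z\in K(s_0)).\tag{5}$$

Adding these inequalities at two points $z,z'$ with $\|z-z'\|\ge d$ shows that the width along $e$ is at least $\kappa d$.

Put $\varepsilon=\kappa d/2$. By (5), $\langle e,p-z\rangle/\varepsilon$ and $\langle e,z-q\rangle/\varepsilon$ are cap functions. Their sum is at least $2$, so their caps are disjoint. By Lemma 3, the phase reduces the width along every good $e$ by at least $\varepsilon/2$. No width increases, so

$$\text{the expected width falls by at least }\ \frac{\varepsilon}{4}=\frac{d}{32D^{3/2}n}.\tag{6}$$

The expected width is initially at most $\sqrt D\,R$, and it is at least $\varepsilon$ while the diameter is at least $d$. Hence $j+1\le32D^2nR/d$. ∎

Following extreme opinions and projecting on a generic direction are ideas used for the Hegselmann-Krause model by Bhattacharyya et al. (2013). The breakpoint count is the isolation argument of Mulmuley et al. (1987).

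The next theorem shows that the orders in Theorem 1 are exact for each fixed $D$. Its proof adapts the shuttling agent of Moreau (2005) and Blondel et al. (2005). Regular polygons also serve as slow configurations in Bhattacharyya et al. (2013).

**Theorem 2.** Suppose that $\sigma\le1/2$ and $R\ge6d$. Let $k=\min\{\lfloor n/2\rfloor,\lfloor R/(2d)\rfloor\}$. Then

$$T\ge\Big\lfloor\frac{R}{12\,\sigma hd}\Big\rfloor\quad\text{for every }D,\qquad T\ge\Big\lfloor\frac{kR}{96\,\sigma hd}\Big\rfloor\quad\text{if }D\ge2.$$

**Proof.** A *site* is a set of at most $n-2$ agents with a common opinion. Put $\gamma=\sigma hd\le d/4$. Suppose that an agent, the *messenger*, is within $\gamma$ of a home site, and that a target site is at least $3d$ from that home. A *visit* has three stages, in which all unmentioned susceptibilities are zero.

1. The messenger listens only to one member of the target, with susceptibility $1/2$. It moves halfway there and is then more than $d$ from both sites. With susceptibilities at most $1/2$, it advances until its distance from the target is exactly $d$. It has no other neighbors in this stage, so neither site moves.

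2. It listens to the same agent with susceptibility $1-\sigma$, for at least two issues and until the distance is at most $\gamma$. In the $l$-th of these issues, the distance after (1) is at most $\sigma^ld$. Step (2) moves the target by $h$ times that distance. It also multiplies the distance by $1-(\nu+1)h\in(0,1)$, where $\nu$ is the size of the target. The target therefore moves at most $hd\sum_{l\ge1}\sigma^l\le2\gamma$ in total.

3. All members of the target listen only to the messenger for two issues, with susceptibility $1/2$. The target moves at most a further $\gamma$.

A visit moves the target at most $3\gamma$ toward the messenger's starting point and leaves the messenger within $\gamma$ of it. Each member of the target gives total weight $1$ to the messenger. The messenger gives total weight at least $1$ to one member.

For the first bound, take two sites of sizes $1$ and $n-2$ at distance $R$ on a line, with the messenger at one of them. Let it visit the sites alternately. By Lemma 1(iii), two visits form a round. Each round reduces the distance by at most $6\gamma$, so the distance stays at least $R/2\ge3d$ for $\lfloor R/(12\gamma)\rfloor$ rounds.

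For $k\le8$, the second bound follows from the first. For $k>8$, place $k$ one-agent sites at the vertices of a regular polygon with center $0$ and radius $R/2$. Place messenger $j$ at site $j$, and all remaining agents at $0$. Simultaneously for all $j$ modulo $k$, messenger $j$ visits site $j+1$ and then site $j$. The central agents always listen equally to all sites, with susceptibility $1/2$. Rotational symmetry is preserved, so the central agents stay at $0$.

Let $r$ be the current radius and $L=2r\sin(\pi/k)$ the side length. While $r\ge R/4$, we have $L\ge kd\sin(\pi/k)\ge3d$. We check that no unintended neighbors arise. Points of norm at least $r/2$ whose angles differ by at least $2\pi/k$ are at least $L/2$ apart, and $L/2-\gamma>d$. In stage 1 a messenger is within $\gamma$ of a side of the polygon, and in stages 2 and 3 it is within $d/2$ of its target. It therefore stays more than $d$ from the center, the other messengers, and all sites other than its home and target.

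After two visits, the edges of total weight at least $1$ strongly connect the sites and messengers. Any nonempty set of central agents has also received influence at least $1$. So the two visits form a round.

Since $\gamma\le d/k$, the unit vector along which a site moves has inward radial component at most

$$\frac{L\sin(\pi/k)+\gamma}{L-\gamma}\le\frac4k.$$

Each round thus reduces $r$ by at most $24\gamma/k$. Hence $r\ge R/4$ holds for $\lfloor kR/(96\gamma)\rfloor$ rounds. ∎

For a fixed network, rounds have bounded length, and Theorem 1 counts issues.

**Corollary 1.** Let $D=1$, and let $W,\Xi$ be constant and satisfy Assumption 1. Suppose the edges with $\xi_iw_{ij}\ge\alpha>0$ contain a spanning tree. If $\delta(0)=R\ge d$, then $\delta(s)<d$ after at most $150\lceil1/\alpha\rceil R/(\sigma hd)$ issues.

**Proof.** Any $\lceil1/\alpha\rceil$ consecutive issues form a round, and $T+1\le150R/(\sigma hd)$. ∎

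The same estimates determine how quickly confidence may narrow.

**Corollary 2.** Let $\sigma\le1/2$ and $d_1\ge d_2\ge\dots>0$. Suppose the issues are split into infinitely many rounds, with confidence bound $d_t$ in round $t$. Consensus is reached for all such admissible sequences and all initial opinions if and only if $\sum_td_t=\infty$.

**Proof.** *Sufficiency.* Lemmas 1–3 and Theorem 1 use only that the neighbor relation is symmetric and contains all pairs less than $d$ apart. This settles the case $\inf_t d_t>0$. Suppose that $d_t\to0$ and that the diameter does not tend to zero. For all large $j$, (6) applies to phase $j$ with $d=d_{jN}$. By monotonicity $\sum_jd_{jN}=\infty$, which contradicts the finiteness of the initial expected width.

*Necessity.* Suppose $\sum_t d_t<\infty$. Use the two-site construction, with tolerance $\sigma hd_{t+1}$ in stage 2 of the visits in round $t$. That round reduces the distance by at most $6\sigma hd_t$. If the initial distance exceeds $3d_1+6\sigma h\sum_td_t$, the construction continues forever. ∎

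**Remark 1.** The F-J form of the discussion is not essential to Theorem 1. Replace (1) by $y(s)=P(s)x(s)$, with $P(s)$ stochastic and $p_{ii}(s)\ge\sigma$, and define $f_s$ using $p_{ij}(s)$. Condition (b) holds with its last sum deleted, which suffices for (4) and for Lemma 2(ii) and (iii).

If $A(s)=A(s-1)$ and $c(s-1)<1/4$, symmetry of $H$ gives $u_j(s)\ge3/4$ for $j\notin A(s)$. Then $f_s(A(s))\le4g(s)$, so these issues contribute influence less than $2/h$ in total. Fewer than $26/(\sigma h)$ issues remain for each cap. Thus Lemma 3 holds with $56$ in place of $36$, and Theorem 1 holds with larger constants.

## 5. Opinion formation under persistent influence

We now determine what the persistent graph alone implies.

**Definition 4.** Fix $n,D,\sigma,h,d$. A digraph $\mathcal G$ on $V$ *guarantees* a property if the property holds for all initial opinions and every admissible sequence with $\mathcal G_\infty=\mathcal G$.

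**Theorem 3.** Under Assumption 1, the following hold for system (1), (2).

(i) $\mathcal G$ guarantees consensus if and only if it has a spanning tree.

(ii) $\mathcal G$ guarantees convergence if and only if at most one of its ISCCs has an outgoing edge. In that case, agents in the same weak component of $\mathcal G$ have the same limit, and distinct limits are at least $d$ apart.

**Proof.** *Sufficiency in (i).* This follows from Lemma 1 and Theorem 1.

*Sufficiency in (ii).* Fix a trajectory. Form $\hat{\mathcal G}$ from $\mathcal G$ by adding both edges between any two agents that are neighbors infinitely often. Let $U$ be a weak component of $\hat{\mathcal G}$.

By hypothesis, all weak components of $\mathcal G$ are strongly connected, except possibly one, which has a spanning tree. The set $U$ is a union of these components joined by two-way edges. Hence $\hat{\mathcal G}$ has a spanning tree on $U$.

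From some issue on, no agent of $U$ has a neighbor outside $U$. Also $\sum_sf_s(U)<\infty$. Define

$$\beta(s)=\delta(0)f_s(U)/\sigma,\qquad B(s)=\sum_{t\ge s}\beta(t),$$

so that $B(s)\to0$. For a unit vector $e$, a constant $b$ and $i\in U$, put

$$u_i(s)=\langle e,x_i(s)\rangle+b-B(s),\qquad v_i(s)=\langle e,y_i(s)\rangle+b-B(s+1).\tag{7}$$

Condition (a) of Lemma 2 holds for large $s$. Since all opinions lie in $K(0)$, equation (1) gives, with $s$ suppressed,

$$v_i-m\ge\sigma(u_i-m)+\sum_{j\in U}a_{ij}(v_j-m)+\beta\Big(1-\sum_{j\in U}a_{ij}\Big)-\delta(0)f_s(U).$$

The last two terms have nonnegative sum, so (b) holds too.

Inequality (3) needs only (a) and (b). It shows that, for each $e$, the minima over $U$ of $\langle e,x_i(s)\rangle$ and of $\langle e,y_i(s)\rangle$ converge to a common limit. Support functions of uniformly bounded sets are uniformly Lipschitz, so the convergence is uniform over unit vectors $e$. Therefore $\operatorname{conv}\{x_i(s):i\in U\}$ and $\operatorname{conv}\{y_i(s):i\in U\}$ converge in Hausdorff distance to one compact convex set $K$.

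Suppose $K$ is not a point. Let $p,q\in K$ realize its diameter, and let $e=(q-p)/\|q-p\|$. Then $p$ is the only minimizer of $\langle e,\cdot\rangle$ on $K$. By compactness there is $\varepsilon>0$ such that, for large $s$ and $i\in U$,

$$\langle e,y_i(s)-p\rangle<\varepsilon\quad\Longrightarrow\quad\|y_i(s)-p\|<\tfrac13\min\{d,\|q-p\|\}.\tag{8}$$

Take $b=\varepsilon/4-\langle e,p\rangle$ in (7), and divide $u$ and $v$ by $\varepsilon$. Then $m(s)\to1/4$. For large $s$, every agent in $A(s)$ satisfies the premise of (8), so these agents are pairwise neighbors. They are not all of $U$, because $q\in K$. Hence Lemma 2 applies from some $s_0$ on, with $s_1$ arbitrarily large.

By (3) and Lemma 2(iii), $A(s)$ is eventually a fixed nonempty set $A$. By Lemma 2(i), no edge of $\mathcal G$ enters $A$. Once $A(s)=A$, a pair of neighbors across $A$ and $U\setminus A$ forces $c(s)\ge h$. By Lemma 2(ii), this happens only finitely often. So no edge of $\hat{\mathcal G}$ enters $A$.

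The same argument at $q$ gives a second such subset of $U$, disjoint from $A$. This contradicts the spanning tree on $U$. Thus $K$ is a point, and $x_i(s)$ and $y_i(s)$ tend to it for all $i\in U$. If two limits are less than $d$ apart, the agents concerned are eventually neighbors. They then belong to the same $U$, and their limits coincide.

*Necessity in (ii).* Let the ISCCs $C_-$ and $C_+$ both have outgoing edges, and let $F$ be the set of agents outside all ISCCs. On a line, place $C_-$ at $-3d$, the other ISCCs at $3d$, and $F$ at $0$. Put $\alpha=\min\{1-\sigma,1/(12n^2)\}$.

To *play* an edge $(j,i)$, hold one issue with $\xi_i=\alpha$, $w_{ij}=1$ and all other susceptibilities zero. Then hold issues with $\Xi=0$ until the opinions of $F$ have diameter at most $\alpha d$.

Suppose the mean opinion of $F$ lies in $[-3d/2,3d/2]$ before a play. During the play, the opinions of $F$ stay in $(-2d,2d)$ and have diameter at most $7\alpha d<d$. They are therefore pairwise neighbors and have no other neighbors. Step (2) preserves their mean and multiplies their diameter by $1-h|F|$, so the play ends. The ISCCs do not move, and the mean of $F$ changes by at most $6\alpha d$. An edge leaving $C_+$ raises the mean by at least $\alpha d/n$, and an edge leaving $C_-$ lowers it by at least that amount.

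Repeat the following forever:

1. Play every edge of $\mathcal G$ once.
2. Play an edge leaving $C_+$ until the mean is at least $d/2$.
3. Play an edge leaving $C_-$ until the mean is at most $-d/2$.

The first step changes the mean by at most $6n^2\alpha d\le d/2$, so the mean always stays in $[-3d/2,3d/2]$. The resulting sequence is admissible and has persistent graph $\mathcal G$, but the mean does not converge.

*Necessity in (i).* Suppose there are two or more ISCCs. If two of them have outgoing edges, the preceding construction applies. Otherwise some ISCC has no outgoing edge. Place it at $3d$ and everyone else at $0$, and activate the edges of $\mathcal G$ cyclically with weight $\alpha$. No agent ever moves. ∎

**Remark 2.** Part (ii) applies whenever every persistent edge lies on a cycle of persistent edges. For convergence, influence thus only has to be returned with infinite total weight. Unlike in the balance conditions for linear averaging, neither the delay nor the ratio of the two flows has to be bounded.

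## 6. Examples

**Example 1.** (Exponential acceleration on a fixed network.) Let $n=2k$, $D=1$ and $\xi_i=1/2$ for all $i$. Each agent $i\le k$ gives weight $2/3$ to agent $\max\{i-1,1\}$ and weight $1/3$ to agent $i+1$. The other half of the network is the mirror image. Slow directed networks of this general kind are familiar; see Charron-Bost et al. (2015). For $\theta>0$, choose

$$x_{i+1}(0)-x_i(0)=\theta\,2^{\min\{i,n-i\}},$$

so that $R=\delta(0)\ge2^k\theta$. The vector $(W-I)x(0)$ vanishes except at the two ends, where its entries are $\pm2\theta/3$.

Without step (2), $x(s+1)=\Psi x(s)$ with $\Psi=(2I-W)^{-1}$. Hence

$$x(s+1)-x(s)=\Psi^{s+1}(W-I)x(0).$$

No opinion moves more than $2\theta/3$ per issue, so halving the diameter takes at least $2^{n/2-2}$ issues.

Now include step (2), with $h=1/n$ and any $d\le R$. Corollary 1, with $\sigma=1/2$ and $\alpha=1/6$, gives $\delta(s)<d$ within $1800\,nR/d$ issues. By Lemma 1(ii), the agents agree exactly one issue later. For fixed $R/d$, this time is linear in $n$.

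**Example 2.** (One non-stubborn agent.) Let $n=3$ and $x(0)=(0,0,2d)$, and let $\xi_2(s)=1$ for all $s$. On even issues, agents 1 and 2 listen only to each other, with $\xi_1=1/2$ and $\xi_3=0$. On odd issues, agents 1 and 3 exchange roles. The persistent graph is strongly connected. Yet $y(s)$ alternates between $(0,0,2d)$ and $(0,2d,2d)$, and step (2) changes nothing. So Assumption 1 cannot be removed from Theorem 3.

## 7. Conclusions

When stubbornness is bounded away from zero, an arbitrarily narrow confidence step removes the need for uniform connectivity or balanced influence over issue sequences. The persistent graphs that guarantee consensus, and those that guarantee convergence, have been characterized. For $\sigma\le1/2$ and $R\ge6d$, the worst-case number of rounds has been determined up to a factor depending only on the dimension. Its exact dependence on the dimension when $n<R/d$ remains open.
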